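\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{The cost of replacing an intersection disjunction by intersection cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Towle and Luedtke showed that a basic solution lying outside an open convex set $C$ can generate a two-term disjunction for the reverse convex set $P\setminus C$. We ask how many standard intersection cuts it takes to reproduce one cut obtained from this disjunction. Let $C$ be the unit ball of a norm on $\R^n$, and allow the standard cuts to use the larger set $\lambda C$. The answer has a sharp threshold at $\lambda=2$. For every $\lambda<2$, there are instances in which one disjunctive cut closes the entire gap, while $2^{\Omega(n)}$ standard cuts are needed to improve the bound at all. For every $\lambda>2$, a number of standard cuts that depends only on $\lambda$ always suffices. For ellipsoids, this dimension-free bound holds for every $\lambda>1$. The upper bounds extend to sets that are neither symmetric nor bounded.

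\medskip\noindent\textbf{Keywords:} Reverse convex sets; intersection cuts; disjunctive programming; cutting plane proofs
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $P\subseteq\R^n$ be a polyhedron and let $C\subseteq\R^n$ be open and convex. The reverse convex set $P\setminus C$ arises whenever a linear relaxation is combined with a convex region known to contain no feasible point. Each basis of $P$ defines a simplicial cone containing $P$. If the apex of this cone lies in $C$, the points where its rays leave $C$ determine the standard intersection cut of Tuy \cite{tuy} and Balas \cite{balas71}.

Towle and Luedtke \cite{tl} found a use for bases whose apex lies outside $\cl(C)$. The points where the rays enter $C$ span one hyperplane, the points where they leave span another, and no point of $P\setminus C$ lies strictly between the two. Disjunctive programming \cite{balas79} turns this \emph{intersection disjunction} into cuts. Their Example~2 gives a facet of $\conv(P\setminus C)$ that is obtained in this way and is not a standard intersection cut of $P$. However, that facet is obtained by two standard cuts applied in succession. This raises the question that we study: how much work can an intersection disjunction save?

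Our main contribution is a sharp answer to this question. To separate real savings from effects of exact tangency, we give the standard cuts an advantage. The disjunction is computed from $C$, while the standard cuts are computed from $\lambda C$ for some $\lambda\ge1$. Equivalently, the disjunction must use a shrunken copy of the set available to the standard cuts. When $C$ is the open unit ball of a norm, we prove the following.
\begin{itemize}
\item If $\lambda<2$, the saving can be exponential (Theorem~\ref{thm:lower}). For the $\ell_1$ ball and a polytope with $n+3$ inequalities, one disjunctive cut closes the whole gap, but $2^{\Omega(n)}$ standard cuts are needed to close any of it. For $\lambda=1$, at least $1.4^n$ are needed.
\item If $\lambda>2$, every disjunctive cut follows from a number of standard cuts that depends only on $\lambda$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:threshold}). The bound is independent of the dimension, the polyhedron, and the norm.
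\item If $C$ is an ellipsoid, the same is true for every $\lambda>1$. For $\lambda=1$, no finite number of standard cuts need suffice (Example~\ref{ex:ball}).
\end{itemize}

The threshold has a geometric explanation. The disjunction excludes a frustum whose vertices may lie on both sides of the resulting cut. A standard cut excludes a simplex that lies on one side of its own hyperplane. To imitate the disjunction, we must in effect project the vertices of the frustum onto a hyperplane. Such a projection can nearly double a general norm, but it need not increase a Euclidean norm.

Section~\ref{sec:review} reviews both kinds of cuts and defines how we count them. Section~\ref{sec:exact} treats two simple cases with $\lambda=1$. We prove the lower bound in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}.

\subsection{Related literature}

For split disjunctions, disjunctive cuts are implied by standard intersection cuts from feasible and infeasible bases (Balas and Perregaard \cite{bp}; Andersen, Cornu\'ejols, and Li \cite{acl}). This fails for more general disjunctions \cite{acl,dgm}. The work closest to ours is that of Balas and Kis \cite{bk}, who characterize the lift-and-project cuts that are equivalent to a standard intersection cut. Balas and Serra \cite{bs} give a method for testing this property. These papers compare a disjunctive cut with the cuts available in one round. We allow sequences of standard cuts, each of which may use the earlier ones, and we bound their length from both sides. To our knowledge, no bound of either kind was known for intersection disjunctions.

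Measuring cutting planes by the length of a derivation goes back to Cook, Coullard, and Tur\'an \cite{cct}. Basu et al.\ \cite{bcdj} use this measure to compare cutting with branching in mixed-integer optimization. Dilation of the convex set is an established way to compare families of intersection cuts from a fixed basis \cite{bbcm,abp}. In concave minimization, Porembski \cite{por99,por01} deepens intersection cuts by decomposing the cone or moving its apex.

Our proofs draw on some classical ideas. Bohnenblust \cite{boh} showed that every hyperplane of an $n$-dimensional normed space is the range of a projection of norm at most $2-2/n$. We need a projective variant with bounded coefficients, which we prove directly. The lower bound follows the principle, used by Elekes \cite{elekes} and by B\'ar\'any and F\"uredi \cite{bf}, that the convex hull of a few points of a ball is small. The iteration count in the upper bound is a packing argument of the kind used for Kelley's method \cite{kelley}.

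\subsection{Motivating examples}

Norm balls are natural choices of $C$. Bienstock, Chen, and Mu\~noz \cite{bcm} generate intersection cuts from Euclidean balls supplied by a distance oracle, and Qiu and Davarnia \cite{qd} use $\ell_p$ balls obtained from decision diagrams. Both papers prove convergence results for the associated closures. Sets $\{x\colon q(x)<0\}$ with $q$ a convex quadratic arise in concave quadratic minimization and in quadratically constrained programming. Our results show that the value of an intersection disjunction can differ greatly among these sets.

\section{Review of intersection cuts and disjunctions}\label{sec:review}

Let $D\subseteq\R^n$ be open and convex. Let $K=\{v+\sum_j u_jr^j\colon u\in\R^n_+\}$ be a translated simplicial cone with apex $v\in D$, and let $\gamma_j=\sup\{\gamma\colon v+\gamma r^j\in D\}$. The \emph{intersection cut} of $K$ is $\sum_j u_j/\gamma_j\ge1$, where $1/\infty=0$. The points of $K$ that violate it form a convex subset of $D$, which we call the \emph{removed set}. If $D$ is bounded, the closure of the removed set is an $n$-dimensional simplex. If a hyperplane avoiding $v$ meets every ray of $K$ in a point of $\cl(D)$, then the removed set includes all points of $K$ strictly on the same side as $v$.

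\begin{definition}
A \emph{derivation from $D$} of length $r$ is a sequence $P=R_0\supseteq R_1\supseteq\dots\supseteq R_r$. Each $R_i$ is obtained from $R_{i-1}$ by adding the intersection cut of a translated simplicial cone that contains $R_{i-1}$ and has its apex in $D$. We call these cuts \emph{standard cuts}. An inequality is \emph{derived} if it is valid for $R_r$.
\end{definition}

The cones may come from feasible or infeasible bases, including bases that use redundant inequalities. A cone that contains $R$ also contains every subset of $R$. When constructing a derivation, we may therefore discard a cut and retain only one of its consequences.

Now fix a basis $B$ of $P$, that is, $n$ linearly independent constraints. Let $P^B$ be the cone they define, with apex $\bar x$ and rays $\bar r^1,\dots,\bar r^n$. We make the following assumption throughout.

\begin{assumption}\label{ass:basis}
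It holds that $\bar x\notin\cl(C)$, and for each $j$ the set $\{\gamma\ge0\colon\bar x+\gamma\bar r^j\in C\}$ is a nonempty bounded interval $(\alpha_j,\beta_j)$.
\end{assumption}

For bounded $C$, this is exactly the setting of the two-term disjunction in \cite{tl}. Use the nonbasic variables as coordinates, so that $P^B=\R^n_+$, and define
\begin{align*}
\ell_\alpha(x)&=\sum_j x_j/\alpha_j, & P_1&=\{x\in P\colon\ell_\alpha(x)\le1\},\\
\ell_\beta(x)&=\sum_j x_j/\beta_j, & P_2&=\{x\in P\colon\ell_\beta(x)\ge1\}.
\end{align*}
Theorem~1 of \cite{tl} gives $P\setminus C\subseteq P_1\cup P_2$. A \emph{disjunctive cut} is any linear inequality valid for $P_1\cup P_2$. If one term is empty, the inequality defining the other is an \emph{external intersection cut}. The disjunction excludes only points of the frustum
\begin{equation}\label{eq:T}
T=\{x\in\R^n_+\colon\ell_\beta(x)\le1\le\ell_\alpha(x)\}.
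\end{equation}
The vertices of $T$ are the $2n$ entry and exit points, so $T\subseteq\cl(C)$.

\medskip\noindent\textbf{Notation.} We write $e^j$ for the unit vectors, $\mathbf 1_S$ for the indicator vector of $S$, and $x(S)$ for $\sum_{j\in S}x_j$. For a vector $x$, $|x|$ is the componentwise absolute value. The set $T-T=\{x-y\colon x,y\in T\}$ is convex and symmetric about the origin.

\section{Derivations from the set $C$ itself}\label{sec:exact}

External intersection cuts are inexpensive to reproduce. The proof follows the staircase triangulation of $T$.

\begin{proposition}\label{prop:external}
Every external intersection cut has a derivation from $C$ of length at most $n$.
\end{proposition}
\begin{proof}
Assume $P\ne\emptyset$ and $P_1=\emptyset$. Then $\min_P\ell_\alpha>1$, so there are $\gamma_j\in(\alpha_j,\beta_j)$ such that $\sum_jx_j/\gamma_j\ge1$ is valid for $P$. For $k=0,\dots,n$, let $\ell_k(x)=\sum_{j\le k}x_j/\beta_j+\sum_{j>k}x_j/\gamma_j$. Suppose $\ell_{k-1}\ge1$ has been derived. The cone
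\[
\{x\colon \ell_{k-1}(x)\ge1,\ x_j\ge0\ \forall j\ne k\}
\]
has apex $\gamma_ke^k\in C$, at which $\ell_k<1$. Its rays meet the hyperplane $\ell_k=1$ in the points $\beta_je^j$ ($j\le k$) and $\gamma_je^j$ ($j>k$), all of which lie in $\cl(C)$. Its intersection cut therefore gives $\ell_k\ge1$. After $n$ steps we obtain $\ell_\beta\ge1$. If $P_2=\emptyset$, exchange the roles of $\alpha$ and $\beta$ and reverse the inequalities involving $\ell_k$.
\end{proof}

When both terms are nonempty, a finite derivation need not exist.

\begin{example}\label{ex:ball}
Let $C=\{x\in\R^3\colon\|x\|_2<5\}$. Let $P$ be the pyramid with top $(0,0,1)$ and base $F=\conv\{(\pm4,3,0),(\pm3,-4,0)\}$. The base and the two facets through its nonparallel sides form a basis with apex $(0,-25,0)$. Assumption~\ref{ass:basis} holds, and $P_1$ and $P_2$ are the two parallel sides of $F$. Hence $x_3\le0$ is a disjunctive cut.

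The vertices of $F$ lie outside $C$, so every polyhedron in a derivation from $C$ contains $F$. Consider the first cut after which $x_3\le0$ is valid. It removes points arbitrarily close to each vertex of $F$. The closure of its removed set is thus a tetrahedron in $\cl(C)$ that contains four coplanar extreme points of $\cl(C)$. These points would have to be its vertices, which is impossible.
\end{example}

Corollary~\ref{cor:threshold} shows that this obstruction disappears under any dilation of $C$. The obstruction in the next section persists.

\section{An exponential lower bound for $\lambda<2$}\label{sec:lower}

Fix $\lambda\in[1,2)$ and $0<\delta\le(2-\lambda)/12$. Let $n$ be odd and let $N=n-1$. We write points of $\R^n$ as $(x,y)\in\R^N\times\R$. Split $\{1,\dots,N\}$ into halves $A_1$ and $A_2$, and define
\begin{gather*}
s(x)=x(A_1)-x(A_2),\qquad g(x)=\frac{18N}{\delta^2}\,s(x),\qquad C=\{(x,y)\colon\|x\|_1+|y|<1\},\\
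P=\Big\{(x,y)\colon x\ge0,\ \ \sum_jx_j\le(1-\delta)\Big(1-\frac y4\Big),\ \ -g(x)\le y\le g(x),\ \ y\ge-2\Big\}.
\end{gather*}
The set $P$ is a polytope. Let $B$ consist of its first $n$ inequalities.

\begin{theorem}\label{thm:lower}
It holds that $\min_Pg=0$ and $g^*:=\min_{P\setminus C}g>0$, and $g\ge g^*$ is a disjunctive cut from the basis $B$. If $n$ is sufficiently large in terms of $\delta$, then every derivation from $\lambda C$ that makes the minimum of $g$ positive has length at least
\begin{equation}\label{eq:lower}
\max\bigg\{2^{\delta^4n/300},\ \ n^{-4}\bigg(\frac{\sqrt2\,(1-3\delta)}{\lambda(1+\delta)}\bigg)^{n-2}\bigg\}.
\end{equation}
\end{theorem}

For $\lambda=1$ and $\delta=1/500$, the second bound exceeds $1.4^n$ when $n$ is large. Before proving Theorem~\ref{thm:lower}, we establish two lemmas about the set
\[
F=\Big\{x\in\R^N\colon x_j\ge\frac\delta N\ \forall j,\ \ \sum_jx_j\le1-2\delta,\ \ s(x)=0\Big\}.
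\]
We have $F\times\{0\}\subseteq P$ and $g=0$ on $F$, so the derivation must remove all of $F\times\{0\}$. The first lemma says that a cut can remove such points only by using vertices that are, on average, close to the hyperplane $s=0$.

\begin{lemma}\label{lem:vertices}
Let $\Sigma$ be the removed set of a cut in a derivation from $\lambda C$. There are $z^0,\dots,z^n\in\R^N$ with $\|z^j\|_1\le\lambda$ such that every $x\in F$ with $(x,0)\in\Sigma$ is a convex combination $\sum_j\theta_jz^j$ satisfying $\sum_j\theta_j|s(z^j)|\le2\delta$.
\end{lemma}
\begin{proof}
Let $Q=\{(x,y)\in P^B\colon|y|\le2,\ g(x)\ge6\}$. The apex of $P^B$ is $(0,4)$. A point $(x,y)\in Q$ lies between the points $(\frac2{4-y}x,2)$ and $(\frac6{4-y}x,-2)$ on its halfline from the apex. Both have $g\ge2$, so both lie in $P\setminus\lambda C$. Hence every cut of the derivation is valid for $Q$, and $\Sigma\cap Q=\emptyset$.

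Let $z^0,\dots,z^n$ be the $x$-components of the vertices of $\cl(\Sigma)$. Suppose $x\in F$ and $(x,0)\in\Sigma$, and let $(z,y)\in\Sigma$. The point $(x,0)+\frac\delta{3N}(z-x,y)$ lies in $\Sigma$ and is within $\ell_1$ distance $\delta/N$ of $(x,0)$. It therefore lies in $P^B$, and its last coordinate is in $[-2,2]$. Since it is not in $Q$, we have $\frac\delta{3N}g(z)<6$, that is, $s(z)<\delta$. Thus $s(z^j)\le\delta$ for all $j$. Write $x$ as a convex combination $\sum_j\theta_jz^j$. Because $\sum_j\theta_js(z^j)=0$, the claim follows.
\end{proof}

The second lemma shows that such combinations miss almost all of the nearly sparse points of $F$. Let $k$ be the largest even integer with $k\le\delta^3N/100$, assume $k>0$, and let $t=\lceil\delta k/2\rceil$. Choose $S$ uniformly among the sets having $k/2$ elements in each of $A_1$ and $A_2$. Define
\[
x^S=\frac\delta N\mathbf 1+\frac{1-3\delta}k\mathbf 1_S\in F.
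\]

\begin{lemma}\label{lem:count}
Let $z^0,\dots,z^n\in\R^N$ satisfy $\|z^j\|_1\le2$. The probability that $x^S$ is a convex combination $\sum_j\theta_jz^j$ with $\sum_j\theta_j\|z^j\|_\infty\le1-5\delta$ is at most $2^{-t}$.
\end{lemma}
\begin{proof}
Let $w^j=|z^j|$ and define
\[
W(S)=\sum_{j_1\le\dots\le j_t}\ \ \sum_{(i_1,i_1',\dots,i_t,i_t')}\ \ \prod_{r=1}^tw^{j_r}_{i_r}w^{j_r}_{i_r'},
\]
where the inner sum runs over sequences of $2t$ distinct elements of $S$. A fixed set of size $2t$ lies in $S$ with probability at most $(k/N)^{2t}$. Since $n+t\le2N$ and $t\ge\delta k/2$,
\begin{equation}\label{eq:EW}
\mathbb E\,W(S)\le\binom{n+t}t4^t\Big(\frac kN\Big)^{2t}\le\Big(\frac{16ek}{\delta N}\Big)^t.
\end{equation}

Suppose $x^S$ has a representation as in the statement. Let $U\subseteq S$ satisfy $|U|\ge(1-\delta)k$. Then $\sum_j\theta_jw^j(U)\ge x^S(U)\ge1-4\delta$, so some $j$ satisfies $w^j(U)-\|w^j\|_\infty\ge\delta$. Let $j(U)$ be the smallest such index. It cannot decrease when $U$ shrinks. For $j=j(U)$,
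\begin{equation}\label{eq:pairs}
\sum_{i,i'\in U,\ i\ne i'}w^j_iw^j_{i'}\ge w^j(U)\big(w^j(U)-\|w^j\|_\infty\big)\ge\delta^2.
\end{equation}
Given a sequence $(i_1,i_1',\dots,i_t,i_t')$, let $U_r$ be $S$ with the first $r-1$ pairs deleted. Then $|U_r|\ge(1-\delta)k$ for $r\le t$, and $j(U_1)\le\dots\le j(U_t)$. Keep only the terms of $W(S)$ with $j_r=j(U_r)$ for all $r$. Summing over the last pair first and applying \eqref{eq:pairs} $t$ times gives $W(S)\ge\delta^{2t}$. By \eqref{eq:EW} and Markov's inequality, this has probability at most $(16ek/(\delta^3N))^t\le2^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The rays of $P^B$ pass through the origin and the points $((1-\delta)e^j,0)$, so Assumption~\ref{ass:basis} holds. Each ray enters $C$ on the hyperplane $\sum_jx_j+y=1$ and leaves it on $\sum_jx_j-y=1$. The disjunction is therefore
\[
\textstyle\sum_jx_j+y\ge1\quad\text{or}\quad\sum_jx_j-y\ge1,
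\]
and $P_1\cup P_2=P\setminus C$. In particular, $g\ge g^*$ is a disjunctive cut. On $P$ we have $g\ge0$, with equality at the origin. Every point of $P$ with $g=0$ has $y=0$ and so lies in $C$. Since $P\setminus C$ is compact and nonempty, $g^*>0$.

Every $z\in\R^N$ satisfies $|z_i|\le|s(z)|+\sum_{i'\ne i}|z_{i'}|$ for all $i$, and hence
\begin{equation}\label{eq:infty}
2\|z\|_\infty\le\|z\|_1+|s(z)|.
\end{equation}
The combinations in Lemma~\ref{lem:vertices} thus satisfy $\sum_j\theta_j\|z^j\|_\infty\le\lambda/2+\delta\le1-5\delta$. By Lemma~\ref{lem:count}, each cut removes at most a $2^{-t}$ fraction of the points $(x^S,0)$. For large $n$ we have $t\ge\delta^4n/300$, which proves the first bound in \eqref{eq:lower}.

For the second bound, we compare volumes in the hyperplane $H=\{x\in\R^N\colon s(x)=0\}$. By \eqref{eq:infty},
\[
\|z^j\|_2\le\sqrt{\|z^j\|_1\|z^j\|_\infty}\le\frac\lambda{\sqrt2}\Big(1+\frac{|s(z^j)|}2\Big).
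\]
The combinations in Lemma~\ref{lem:vertices} therefore satisfy $\sum_j\theta_j\|z^j\|_2\le\rho:=\lambda(1+\delta)/\sqrt2$. Scale each nonzero $z^j$ to length $\rho$ and project it orthogonally onto $H$. The points of $F$ removed by the cut lie in the convex hull of these projections and the origin. By Carath\'eodory's theorem, this hull is covered by at most $\binom{n+1}{N-1}\le n^3/6$ simplices with a vertex at the origin. By Hadamard's inequality, each has volume at most $\rho^{N-1}/(N-1)!$.

The set $F$ is a translate of $(1-3\delta)\{x\in H\colon x\ge0,\ \sum_jx_j\le1\}$. With $h=N/2-1$, its volume is $(1-3\delta)^{N-1}$ times
\[
\sqrt N\int_0^{1/2}\Big(\frac{u^h}{h!}\Big)^2du=\frac{\sqrt N\binom{2h}h}{2^{N-1}(N-1)!}\ge\frac1{2\sqrt N\,(N-1)!}.
\]
Dividing the two volume estimates proves the second bound.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} remains true if each step may add any inequality valid for $K\setminus\lambda C$, where $K$ is any translated simplicial cone containing the current polyhedron. Indeed, $\lambda C$ is bounded. If the apex of $K$ lies outside it, then $\conv(K\setminus\lambda C)=K$. Otherwise, $K$ and its intersection cut describe this hull.
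\end{remark}

\section{Dimension-free upper bounds}\label{sec:upper}

We return to a general $P$ and $C$ satisfying Assumption~\ref{ass:basis}. We state the upper bounds in terms of the room that a set $D$ leaves around the frustum $T$. This requires neither symmetry nor boundedness.

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1/2$, and let $D$ be an open convex set with $T+(m+3\epsilon)(T-T)\subseteq D$. Assume that either
\begin{enumerate}
\item[(a)] $m=1/2$, or
\item[(b)] $m=0$ and $D=\{x\colon q(x)<0\}$ for a convex quadratic function $q$.
\end{enumerate}
Then every disjunctive cut has a derivation from $D$ of length at most $\epsilon^{-c_0}$, where $c_0$ is an absolute constant.
\end{theorem}

We construct a projection in Section~\ref{subsec:projection} and use it to build one standard cut in Section~\ref{subsec:local}. In Section~\ref{subsec:proof}, we show that boundedly many such cuts suffice.

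\subsection{Projecting a cross-section of $T$}\label{subsec:projection}

In Sections~\ref{subsec:projection} and~\ref{subsec:local}, $T$ is any set of the form \eqref{eq:T} with $0<\alpha_j<\beta_j<\infty$. We assume (a) or (b), together with the weaker inclusion
\begin{equation}\label{eq:margin}
T+(m+\epsilon)(T-T)\subseteq D.
\end{equation}
Define
\[
\eta=\max_j\Big(1-\frac{\alpha_j}{\beta_j}\Big)\in(0,1),\qquad L=\frac{24}{\epsilon^3},\qquad\zeta=\frac1{18L^4},\qquad\sigma=\frac{\eta\zeta^4}4.
\]
Fix $p\in T$, and let $\ell$ be the convex combination of $\ell_\alpha$ and $\ell_\beta$ with $\ell(p)=1$. Rescale the coordinates so that $\ell(x)=\sum_jx_j$. This does not change $\eta$. The simplex $\Delta=\{x\ge0\colon\ell(x)=1\}$ satisfies $p\in\Delta\subseteq T$.

We use homogeneous coordinates $(x,\tau)\in\R^n\times\R$ and write $t=\ell(x)-\tau$. If $t>0$, then $(x,\tau)$ represents the point $x/t$. We identify $\R^n$ with the hyperplane $t=1$, on which $\tau=\ell(x)-1$. Let
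\[
\cD=\{(x,\tau)\colon t>0,\ x/t\in D\},\qquad\|(x,\tau)\|=\|x\|_1+|\tau|/\eta.
\]
The set $\cD$ is an open convex cone, and $|t|\le\|(x,\tau)\|$. We call $z\in\R^n$ \emph{deep} if $(z-\frac\epsilon4p,0)\in\cl(\cD)$. The deep vectors form a convex set.

\begin{lemma}\label{lem:deep}
Every point of $\Delta$ is deep. If $z$ is deep, then every vector within distance $1/L$ of $(z,0)$ lies in $\cD$.
\end{lemma}
\begin{proof}
For $y,y'\in\Delta$, both $y'$ and $(1+\epsilon)y-\epsilon y'$ lie in $D$ by \eqref{eq:margin}. Since $\epsilon/(1+\epsilon)\ge\epsilon/2$,
\begin{equation}\label{eq:order}
(y-\tfrac\epsilon2y',0)\in\cD\qquad\forall y,y'\in\Delta.
\end{equation}
Taking $y'=p$ proves the first claim.

Let $k$ attain the maximum defining $\eta$, and let $b=\beta_ke^k$. Then $\eta b=(\beta_k-\alpha_k)e^k\in T-T$, so $\eta p=\eta(p-b)+\eta b\in2(T-T)$. Let $\|(u,\tau)\|\le\epsilon/4$. The vector $(p+u,\tau)$ represents the point
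\[
p+\frac{\sum_ju_j(e^j-p)+\tau p}{1+\ell(u)-\tau}.
\]
The numerator lies in $\frac\epsilon2(T-T)$ and the denominator is at least $1/2$, so this point lies in $D$. Hence $\cD$ contains the closed ball of radius $\epsilon^2/16\ge1/L$ about $(\frac\epsilon4p,0)$. The second claim follows from $\cl(\cD)+\cD\subseteq\cD$.
\end{proof}

The next lemma is the only place where cases (a) and (b) differ.

\begin{lemma}\label{lem:projection}
Let $s$ be a linear form on $\R^n$ with $s(p)=0$ and $\max_j|s(e^j)|=1$. There is a vector $d$ with $s(d)=1$ and $\|d\|_1\le L$ such that $y-s(y)d$ is deep for every $y\in\Delta$.
\end{lemma}
\begin{proof}
Consider case (a). We may negate both $s$ and $d$, so assume $s(e^i)=1$ for some $i$. Let $s(e^k)=-r$ be the minimum of $s$ on $\Delta$. Then $0\le r\le1$. The vector
\[
d=\frac{(1+r)e^i-2e^k}{1+3r}
\]
satisfies $s(d)=1$ and $\|d\|_1\le3$. Let $y\in\Delta$, $a=s(y)\in[-r,1]$, and $z=y-ad$. We have
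\[
\ell(z)=1+\frac{a(1-r)}{1+3r}\ge\frac34.
\]
The negative entries of $z$ have total absolute value at most $\nu$, where $\nu=a(1+r)/(1+3r)$ if $a\ge0$ and $\nu=2|a|/(1+3r)$ if $a<0$. In the first case, $\ell(z)-2\nu=1-a\ge0$. In the second,
\[
(1+3r)(\ell(z)-2\nu)=1+3r-|a|(5-r)\ge(1-r)^2\ge0.
\]
Thus the negative entries of $\hat z=z/\ell(z)$ have total absolute value at most $1/2$, which gives $\hat z\in\Delta+\frac12(\Delta-\Delta)$. By \eqref{eq:margin}, $\hat z+\frac{2\epsilon}3(\hat z-p)\in D$. Since $2\epsilon/(3+2\epsilon)\ge\epsilon/2$, we obtain $(\hat z-\frac\epsilon2p,0)\in\cD$. Multiplying by $\ell(z)\ge3/4$ shows that $z$ is deep.

Now consider case (b). On the hyperplane $\ell=1$, write $q(x)=\|Gx\|_2^2-h(x)$ with $G$ and $h$ linear. Then $(x,0)\in\cD$ if and only if the image of $x$ under the linear map
\[
x\mapsto\Big(\frac{\ell(x)+h(x)}2,\ \frac{\ell(x)-h(x)}2,\ Gx\Big)
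\]
lies in the interior of the second-order cone. A linear automorphism of that cone takes the image of $p$ to $(1,0,\dots,0)$. Hence there are a linear form $a$ and a linear map $V$ with $a(p)=1$ and $Vp=0$ such that
\[
(x,0)\in\cD\iff\|Vx\|_2<a(x).
\]
In particular, $z$ is deep whenever $\|Vz\|_2\le a(z)-\epsilon/4$. Applying \eqref{eq:order} to $e^j$ and $p$ in both orders gives
\[
\|Ve^j\|_2+\epsilon/2\le a(e^j)\le2/\epsilon\qquad\forall j.
\]

Let $s_j=s(e^j)$ and $J=\{j\colon|s_j|\ge\epsilon^2/8\}$. For $j\in J$, the vector $d^j=(e^j-a(e^j)p)/s_j$ satisfies $s(d^j)=1$, $a(d^j)=0$, and $\|d^j\|_1\le L$. Let $d$ minimize $\|Vd\|_2$ over $\conv\{d^j\colon j\in J\}$. It has the same three properties, and $\|Vd\|_2\le2/\epsilon$ because some $|s_j|$ equals $1$.

Let $z^j=e^j-s_jd$, so that $a(z^j)=a(e^j)$. For $j\in J$, optimality gives $\langle Vd^j-Vd,Vd\rangle\ge0$. Hence $\|Vd^j-Vd\|_2\le\|Vd^j\|_2$, and multiplying by $|s_j|$ yields $\|Vz^j\|_2\le\|Ve^j\|_2$. For $j\notin J$, the triangle inequality yields $\|Vz^j\|_2\le\|Ve^j\|_2+\epsilon/4$. Every $z^j$ is therefore deep, and so is $y-s(y)d=\sum_jy_jz^j$.
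\end{proof}

\subsection{A standard cut near a cross-section}\label{subsec:local}

We next show that one cut can remove a portion of the polyhedron that lies close to $\Delta$, whatever the direction of the desired inequality.

\begin{lemma}\label{lem:local}
Let $R\subseteq\R^n_+$ be a polyhedron, and let $c$ be an affine function with $c(p)=0$. If
\begin{equation}\label{eq:thin}
|\ell(x)-1|\le\sigma(1+c(x))\qquad\forall x\in R,
\end{equation}
then $c\ge1$ is valid after one standard cut from $D$ is added to $R$.
\end{lemma}
\begin{proof}
We construct a linear map $\Phi\colon\R^{n+1}\to\R^n$ and a linear form $\phi$ with three properties.
\begin{enumerate}
\item[(i)] $\Phi\ge0$ on $R$.
\item[(ii)] On $R$, $\phi\le0$ implies $c\ge1$.
\item[(iii)] For every solution $(x,\tau)$ of $\Phi\ge0$, $\phi\ge0$, there are a number $Y\ge0$ and a deep vector $z$ with $\|z\|_1\le1+L$ such that
\[
\|(x,\tau)-Y(z,0)\|\le6\zeta L^2Z,\qquad\text{where }Z=Y+|t|.
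\]
\end{enumerate}
These properties suffice. By (iii), $|t|\le(1+L)Y+Z/2$, so $Z\le3LY$. The distance in (iii) is then at most $Y/L$. By Lemma~\ref{lem:deep}, every nonzero solution lies in $\cD$, and in particular has $t>0$. The solution cone contains no line, so the $n+1$ forms defining it are linearly independent. Its section at $t=1$ is therefore an $n$-dimensional simplex in $D$. The inequalities $\Phi\ge0$ define the cone of this simplex at the vertex opposite the facet $\phi=0$. This cone contains $R$ by (i), and its intersection cut gives $\phi\le0$. Property (ii) then proves the lemma.

For the construction, extend $c$ from the hyperplane $t=1$ to a linear form $c=s(x)+\mu\tau$. Then $s(p)=0$. Let $\omega=\max_j|s(e^j)|$, and choose $\pi\in\{-1,1\}$ with $\pi\mu\le0$. Whenever $Y=0$ below, we take $z=p$.

\emph{Case 1: $\omega\ge\zeta^{-2}$.} Apply Lemma~\ref{lem:projection} to $s/\omega$ to obtain $d$ with $s(d)=\omega$ and $1\le\|d\|_1\le L$. Define
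\[
w=\zeta|d|,\qquad\xi=\pi\zeta\tau/\sigma,\qquad\Phi=x+(t+c)w+\xi d,\qquad\phi=t-c.
\]
On $R$ we have $|\xi|\le\zeta(1+c)$ by \eqref{eq:thin}, which gives (i). Property (ii) is immediate. For (iii), let
\[
y=\Phi+\phi w=x+2tw+\xi d\ge0,\qquad Y=\|y\|_1.
\]
Then $0\le\zeta\phi\le Y$, so $|c|\le Z/\zeta$. Apply $s$ to the definition of $y$, using $s(x)=c-\mu\tau=c+|\mu|\sigma\xi/\zeta$. Solving for $\xi$ gives
\[
\xi=\frac\theta\omega\big(s(y)-c-2t\,s(w)\big),\qquad\text{where }\theta=\frac\omega{\omega+|\mu|\sigma/\zeta}\in(0,1].
\]
Since $|c|/\omega\le\zeta Z$ and $|s(w)|\le\omega\zeta L$, we have $|\xi-\theta s(y)/\omega|\le3\zeta LZ$. In particular, $|\xi|\le2Z$.

Define $z$ by $Yz=y-\theta s(y)d/\omega$. If $Y>0$, then $z$ lies on the segment between $y/Y\in\Delta$ and its projection from Lemma~\ref{lem:projection}. Thus $z$ is deep, and $\|z\|_1\le1+L$. Property (iii) follows from
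\[
\|x-Yz\|_1\le2\zeta L|t|+3\zeta L^2Z\le5\zeta L^2Z,\qquad|\tau|/\eta=\zeta^3|\xi|/4\le\zeta Z.
\]

\emph{Case 2: $\omega<\zeta^{-2}$.} Consider a point of $R$ with $\pi\tau>0$. At this point $\mu\tau\le0$, so $c\le s(x)\le\omega(1+|\tau|)$. Because $\sigma\omega\le1/2$, inequality \eqref{eq:thin} gives $|\tau|\le2\sigma(1+\omega)\le\eta\zeta^2$. Hence $\pi\tau\le\eta\zeta^2$ on all of $R$. Define
\[
\xi=\pi\tau/(\eta\zeta),\qquad\Phi=x+(\zeta t-\xi)p,\qquad\phi=\zeta t+\xi.
\]
We have just shown that $\xi\le\zeta$ on $R$, which gives (i). If $\phi\le0$ at a point of $R$, then $|\tau|\ge\eta\zeta^2\ge2\sigma$, and \eqref{eq:thin} gives $c\ge1$. This is (ii).

For (iii), let $y=\Phi+\phi p=x+2\zeta tp\ge0$ and $Y=\|y\|_1$, and define $z\in\Delta$ by $Yz=y$. Then $0\le\phi\le Y$, so $|\xi|\le Z$. It follows that $\|x-Yz\|_1\le2\zeta Z$ and $|\tau|/\eta\le\zeta Z$.
\end{proof}

\subsection{Combining the cuts}\label{subsec:proof}

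\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $g\ge0$ be a disjunctive cut, with $g$ affine. Assume it is not already valid for $P$. Every point of $P$ with $g<0$ lies in $T$, and taking closures gives $P\cap\{g\le0\}\subseteq T$. Thus $g$ attains its minimum over $P$ at some $p^0\in T$. Scale $g$ so that $g(p^0)=-1$.

We first enlarge $T$ slightly. The dilation with center $p^0$ and ratio $1+\epsilon$ maps $P^B$ to a cone containing $P^B$, and it maps $T$ to a frustum $T'$ of that cone. If $x\in P$ and $g(x)\le\epsilon$, then the preimage of $x$ lies in $P\cap\{g\le0\}$, so $x\in T'$. Moreover,
\[
T'+(m+\epsilon)(T'-T')\subseteq T+\big(\epsilon+(m+\epsilon)(1+\epsilon)\big)(T-T)\subseteq D,
\]
because $m+\epsilon\le1$. We move the new apex to the origin and rename $T'$ as $T$, with $\alpha$, $\beta$, and $\eta$ now referring to this frustum. Then \eqref{eq:margin} holds, $P\subseteq\R^n_+$, and $P\cap\{g\le\epsilon\}\subseteq T$.

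Suppose $1-\eta\le\epsilon\eta$. Then $\alpha_k\le\epsilon(\beta_k-\alpha_k)$ for some $k$, so $0\in T+\epsilon(T-T)\subseteq D$. The intersection cut of $\R^n_+$ removes all of $T$, and we are done.

We may therefore assume $1-\eta>\epsilon\eta$, which implies $1-\eta\ge\epsilon/2$. Since $\ell_\beta\ge(1-\eta)\ell_\alpha$ on $\R^n_+$, the points of $T$ satisfy $0\le\ell_\alpha-1\le2\eta/\epsilon$ and $0\le1-\ell_\beta\le\eta$. Define
\[
f=\frac\epsilon{3\eta}(\ell_\alpha-1,\ \ell_\beta-1),\qquad\kappa=\frac\epsilon3,\qquad\rho=\frac{\epsilon\zeta^4}{12},\qquad\psi=g-\kappa\|f\|_2^2.
\]
The affine map $f\colon\R^n\to\R^2$ satisfies $\|f\|_2\le1$ on $T$.

Let $R\subseteq P$ be the current polyhedron, and suppose it contains a point with $g<0$. Let $p$ minimize $\psi$ over the compact set $R\cap\{g\le\epsilon\}$. Then $p\in T$ and $-2\le\psi(p)<0$. Set
\begin{equation}\label{eq:c}
c(x)=\frac{\psi(x)-\psi(p)+\kappa\|f(x)-f(p)\|_2^2}{\kappa\rho^2}.
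\end{equation}
The quadratic terms cancel, so $c$ is affine, and $c(p)=0$.

We verify \eqref{eq:thin}. If $x\in R$ has $g(x)\le\epsilon$ and $c(x)\le1$, then $g(x)\le\psi(p)+\kappa\rho^2+\kappa<\epsilon$. The convex set $R\cap\{c\le1\}$ thus contains $p$ and avoids the hyperplane $g=\epsilon$, so it lies in $\{g<\epsilon\}$. On this set $\psi\ge\psi(p)$, and \eqref{eq:c} gives $c\ge0$ and $\|f-f(p)\|_2\le\rho$. If $x\in R$ has $c(x)>1$, we apply this bound to $p+(x-p)/c(x)$ and obtain $\|f(x)-f(p)\|_2\le\rho c(x)$. For the convex combination $\ell$ of $\ell_\alpha$ and $\ell_\beta$ with $\ell(p)=1$, we conclude that
\[
|\ell(x)-1|\le\frac{3\eta}\epsilon\|f(x)-f(p)\|_2\le\sigma(1+c(x))\qquad\forall x\in R.
\]
By Lemma~\ref{lem:local}, one standard cut allows us to replace $R$ by $R\cap\{c\ge1\}$. We repeat this step until $g\ge0$ is valid.

To count the steps, record the vector $(\psi(p),f(p))\in[-2,0]\times[-1,1]^2$ at each one. Partition this set into $O(\kappa^{-1}\rho^{-4})$ boxes with sides at most $\kappa\rho^2/3$, $\rho/2$, and $\rho/2$. If a later point $p'$ were recorded in the same box as $p$, then \eqref{eq:c} would give $c(p')\le\frac13+\frac12$. This is impossible, because $c(p')\ge1$. The number of steps is therefore $O(\kappa^{-1}\rho^{-4})$, which is at most $\epsilon^{-c_0}$ for an absolute constant $c_0$.
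\end{proof}

\begin{corollary}\label{cor:threshold}
Let $C$ be the open unit ball of a norm. If $\lambda>2$, every disjunctive cut has a derivation from $\lambda C$ whose length is bounded by a function of $\lambda$ alone. If $C$ is an ellipsoid, this holds for every $\lambda>1$.
\end{corollary}
\begin{proof}
Since $T\subseteq\cl(C)$, we have $T+(m+3\epsilon)(T-T)\subseteq(1+2m+6\epsilon)\cl(C)$. Apply Theorem~\ref{thm:upper} with $D=\lambda C$ and $\epsilon=\min\{1/2,(\lambda-1-2m)/7\}$.
\end{proof}

By Theorem~\ref{thm:lower}, the constant $2$ in Corollary~\ref{cor:threshold} cannot be reduced, and hence neither can the constant $1/2$ in Theorem~\ref{thm:upper}(a). By Example~\ref{ex:ball}, the statement for ellipsoids fails at $\lambda=1$.

\section{Discussion and future work}

Our results identify where the two-term disjunction can save a large amount of work. Both terms must be nonempty, since external intersection cuts cost at most $n$ standard cuts. The shape of $C$ also matters. For an ellipsoid, any fixed dilation reduces the saving per cut to a constant. For the $\ell_1$ ball, an exponential saving survives every dilation by a factor less than $2$.

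The results have some limitations. Theorem~\ref{thm:lower} concerns pure cutting plane derivations from dilations of $C$. It does not cover other enlargements of $C$, or methods that impose an objective cutoff. Indeed, after adding $g\le g'$ for any $g'<g^*$, both terms are empty, and Proposition~\ref{prop:external} proves infeasibility with $n$ cuts. Theorem~\ref{thm:upper} asserts the existence of a short derivation, and the exponent $c_0$ that our proof gives is far too large for computation. Its cones also use redundant inequalities, whereas the lower bound holds with or without them.

We leave three questions open. The first is the worst-case length at $\lambda=2$. The second is the threshold for $\ell_p$ balls with $p\notin\{1,2\}$, which by Corollary~\ref{cor:threshold} lies between $1$ and $2$. The third is whether a similar threshold exists for the multi-term disjunction of \cite{tl}, which uses the recession cone of $C$.

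\end{document}
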